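# Almost sure convergence of nearest neighbor regression estimators with Janson's pairwise independent errors, and the Kakeya problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study nearest neighbor regression on an equispaced design with Janson's pairwise independent errors $g(\theta+i\alpha)$. First, we use the large sieve to prove a fourth moment inequality for weighted sums. Suppose that $g$ has mean zero and is Hölder continuous in mean of some positive order, and that $7/17<\gamma<1$. We deduce that the average of $[n^\gamma]$ neighbors is uniformly strongly consistent if and only if the errors have a finite moment of order $1/\gamma$. For general pairwise independent errors this criterion fails at every $\gamma\le1/2$. Next, for measurable $g$ and heavy tails, we identify the worst almost sure growth exponent of the median of a fixed number of neighbors in terms of the sum-difference exponents of Katz and Tao. It tends to zero as that number grows if and only if the arithmetic Kakeya conjecture holds. Finally, for bounded $g$ that are Hölder in mean, consistency of the average for all $0<\gamma<1$ follows from that conjecture, and it implies the Kakeya conjecture for Minkowski dimension.

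*Keywords:* Pairwise independence; nonparametric regression; heavy tails; moving averages; large sieve; arithmetic Kakeya conjecture.

## 1. Introduction

Let $\theta,\alpha$ be independent and uniformly distributed on $\mathbb T=\mathbb R/\mathbb Z$, and let $g:\mathbb T\to\mathbb R$ be measurable. The random variables
$$\varepsilon_i=g(\theta+i\alpha),\qquad i\in\mathbb Z,\tag{1.1}$$
form a stationary, pairwise independent sequence, which can have any marginal law. We call it a *Janson sequence*, after [9]. Many statistics depend on short blocks of observations. A basic case is the nearest neighbor estimator, whose random part is a moving average of the errors.

Our aim is to find how short the blocks may be before Janson's errors stop behaving like independent ones. Pairwise independence alone handles blocks of length $n^\gamma$ for $\gamma>1/2$, and no further. We pass this barrier when $g$ has any positive smoothness in $L^1$, and we show that shorter blocks lead to the Kakeya problem. The optimal range of $\gamma$ remains open, and we prove no form of the Kakeya conjecture.

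## 2. Brief review

We work with the model
$$Y_{ni}=f(i/n)+\varepsilon_i,\qquad 1\le i\le n,\tag{2.1}$$
where $f$ is continuous on $[0,1]$. Let $J_n(x)$ index the $k_n$ design points nearest to $x$, with ties broken to the left. Put
$$\hat f_n(x)=\frac1{k_n}\sum_{i\in J_n(x)}Y_{ni},\qquad \tilde f_n(x)=\operatorname{median}\{Y_{ni}:i\in J_n(x)\}.\tag{2.2}$$
As $x$ varies, $J_n(x)$ runs over all blocks $J$ of $k_n$ consecutive integers in $[1,n]$. So if $k_n=o(n)$, then $\|\hat f_n-f\|_\infty\to0$ a.s. exactly when
$$\max_J\frac1{k_n}\Big|\sum_{i\in J}\varepsilon_i\Big|\to0\quad\text{a.s.}\tag{2.3}$$

Tran et al. [13] proved pointwise convergence in probability of weighted estimators under pairwise independent errors with heavy tails. Their example is $\hat f_n$ with errors (1.1). For i.i.d. centered errors, Chow [4] showed that moving averages of length $n^\gamma$ tend to zero almost surely if and only if $E|\varepsilon_1|^{1/\gamma}<\infty$. For bounded i.i.d. errors, $k_n/\log n\to\infty$ is enough; see Erdős and Rényi [5].

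Bellow et al. [2] studied moving averages for a fixed transformation, where the bad function may depend on $\alpha$. Here $g$ is fixed first. Alon and Peres [1] applied the second moment method to related questions on dilations. Bourgain [3] connected Kakeya sets with arithmetic progressions, Katz and Tao [10] formulated the arithmetic Kakeya conjecture, and Green and Ruzsa [7] gave equivalent forms and examples. We know of no earlier work that links these questions to almost sure limit theorems for (1.1).

## 3. Preliminaries

We write $e(x)=e^{2\pi ix}$ and $\log^+x=\max\{1,\ln x\}$. The symbol $\|x\|$ is the distance to the nearest integer, and $|A|$ is measure or cardinality. Positive constants $C,c$ may change from line to line. We use the standard bounds $\tau(q)+q/\varphi(q)\le C_\eta q^\eta$ for the divisor function and Euler's function. The generalized Lindelöf hypothesis (GLH) states that $|L(\frac12+it,\chi)|\le C_\eta(q(1+|t|))^\eta$ for every $\eta>0$ and every character $\chi$ modulo $q$.

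**Definition 3.1.** A function $g\in L^1(\mathbb T)$ is *Hölder in mean* if $\|g(\cdot+\delta)-g\|_1\le C|\delta|^\sigma$ for some $\sigma\in(0,1)$ and all $\delta$.

In this case the Fejér mean of $g$ of degree $D$ is within $CD^{-\sigma}$ of $g$ in $L^1$.

**Definition 3.2.** Put $\pi_i(a,b)=a+ib$ and $\pi_\infty(a,b)=b$. For a finite set $R\subset\mathbb Z$ with $|R|\ge2$, the *sum-difference exponent* $\mathrm{SD}(R)$ is the least $\kappa$ such that
$$|\pi_\infty G|\le\max_{i\in R}|\pi_iG|^\kappa\quad\text{for all finite }G\subset\mathbb Z^2 .$$
Let $\mathrm{SD}_\infty=\inf_R\mathrm{SD}(R)$. The *arithmetic Kakeya conjecture* states that $\mathrm{SD}_\infty=1$.

Clearly $1\le\mathrm{SD}(R)\le2$, and $\mathrm{SD}(R)$ does not increase when $R$ is enlarged. One may replace $\mathbb Z^2$ by $\mathbb Q^2$, so $\mathrm{SD}(R)$ is invariant under translation and dilation of $R$. A rational change of coordinates gives the formulation in [7, 10].

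**Lemma 3.3** ([10, 7]). *We have $\mathrm{SD}_\infty<1.676$, and $1-1/\mathrm{SD}(\{1,\dots,h\})\ge c/\log\log h$ for large $h$. In particular, $\mathrm{SD}(R)>1$ for every $R$.*

**Lemma 3.4** (Szemerédi's theorem, [12]). *Given $h$ and $\eta>0$, for all large $H$ every subset of $\{1,\dots,H\}$ of size at least $\eta H$ contains an $h$-term arithmetic progression.*

**Lemma 3.5** (Gallagher, [6]). *Let $Z(\chi,t)=\sum_{v\le X}z(v)\chi(v)v^{it}$ and $T\ge1$. Then*

(a) $\displaystyle\sum_{\chi\bmod q}\int_{-T}^T|Z(\chi,t)|^2dt\le C(qT+X)\sum_v|z(v)|^2$;

(b) $\displaystyle\sum_{q\le Q}\ \sum_{\chi\bmod q\ \rm primitive}\int_{-T}^T|Z(\chi,t)|^2dt\le C(Q^2T+X)\sum_v|z(v)|^2$.

The next lemma is a standard consequence of an averaging device of Saffari and Vaughan [11].

**Lemma 3.6.** *Let $z(v)$ be supported on the integers of $[X,4X]$, and put $Z(t)=\sum z(v)v^{it}$. For $y>0$ and $T_0=1+X/y$,*
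$$\int_{\mathbb R}\frac{\sin^2\pi y\omega}{\pi^2\omega^2}\Big|\sum_vz(v)e(v\omega)\Big|^2d\omega\le Cy\sum_{T\ge T_0}\frac{T_0}{T^2}\int_{-T}^T|Z(t)|^2dt,$$
*where $T$ runs over powers of two.*

*Proof.* Put $\Psi(x)=\sum_{v\le x}z(v)$. By Plancherel's theorem the left side is $I(y)=\int|\Psi(x+y)-\Psi(x)|^2dx$. Suppose first that $y\le X/10$. Compare both values of $\Psi$ with $\Psi(x')$ and average over $x'\in[x+2y,x+3y]$. This gives
$$I(y)\le\frac4y\iint_{0<x'-x<3y}|\Psi(x')-\Psi(x)|^2\,dx\,dx'.$$
Only $x,x'\in[X/2,5X]$ contribute. Write $x'=xe^u$ with $0<u<6y/X$, and apply Plancherel's theorem in $\log x$. We obtain
$$I(y)\le CX\int\min\{(y/X)^2,t^{-2}\}|Z(t)|^2dt,$$
which implies the claim.

If $y>X/10$, cut each increment into $p=\lceil10y/X\rceil$ increments of equal length. At most $C$ of them are nonzero, so $I(y)\le CpI(y/p)$, and the first case applies. ∎

**Lemma 3.7.** *Let $U$ be a finite sum of indicators of pairwise independent events, and let $\mu=EU$. Then $P(U=0)\le1/(1+\mu)$, and $EU^\kappa\le2(\mu+\mu^\kappa)$ for $1\le\kappa\le2$.*

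*Proof.* We have $EU^2\le\mu+\mu^2$, and the first claim follows by Cauchy–Schwarz. For the second, use $U^\kappa\le U^2$ if $\mu\le1$, and Jensen's inequality otherwise. ∎

The last two lemmas pass between finite configurations and random rotations.

**Lemma 3.8.** *Let $\kappa=\mathrm{SD}(R)$. For every measurable $A\subset\mathbb T$,*
$$P\big(\exists\,m\in\{1,\dots,n\}:\ \theta+(m+i)\alpha\in A\ \text{for all } i\in R\big)\le C_R\big(|A|+n^{\kappa-1}|A|^\kappa\big).$$

*Proof.* Let $E_\alpha=\{x:x+i\alpha\in A\text{ for all }i\in R\}$. The probability is at most $p=\int\min\{1,n|E_\alpha|\}\,d\alpha$. Take a third independent uniform variable $\xi$, and put
$$G=\{(a,b)\in\{1,\dots,n\}^2:\ \theta+a\xi\in E_{\alpha+b\xi}\}.$$
Fix $b$. Given $\alpha+b\xi$, the points $\theta+a\xi$ are uniform and pairwise independent. By Lemma 3.7, $P(b\in\pi_\infty G)\ge p/2$.

For $i\in R$, the set $\pi_iG$ lies in $\{|l|\le C_Rn:\theta+i\alpha+l\xi\in A\}$. Lemma 3.7 applies to the size of this set as well. Hence
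$$\frac{np}2\le E|\pi_\infty G|\le\sum_{i\in R}E|\pi_iG|^\kappa\le C_R\big(n|A|+(n|A|)^\kappa\big).\qquad∎$$

**Lemma 3.9.** *Let $K_j\le Q_j$ be integers with $K_j\to\infty$ and $\sum1/Q_j<\infty$. Suppose that $B_j\subset\mathbb Z/Q_j\mathbb Z$ contains a progression $\{a+ib:1\le i\le K_j\}$ for every $b$. Let $A_j$ be the union of the arcs of radius $K_j/Q_j$ centered at $l/Q_j$, $l\in B_j$.*

*Assume that $k_n=o(n)$, and that $\max_{n\le Q_j^4}k_n\le K_j/2$ for large $j$. If $g\ge c_0$ a.e. on $\bigcup A_j$, then almost surely*
$$\limsup_n\,(\hat f_n(x)-f(x))\ge c_0\quad\text{for all }x\in(0,1).$$

*Proof.* Drop the index $j$, and divide $\mathbb T$ into $Q$ equal arcs centered at the points $a/Q$. By Lemma 3.7, the points $\theta+m\alpha$, $Q^3\le m<2Q^3$, visit every arc with probability at least $1-1/Q$. Almost surely this happens for all large $j$.

Choose $b$ with $\|\alpha-b/Q\|\le1/(2Q)$, the corresponding $a$, and a time $m$ at which the arc around $a/Q$ is visited. Then $\theta+(m+i)\alpha\in A$ for $1\le i\le K$. Given $x$, choose $n$ with $|nx-m-K/2|\le1$. For large $j$ we have $n\le Q^4$, so $J_n(x)\subset[m+1,m+K]$. ∎

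## 4. Results

We begin with an inequality for sums with triangular weights. For bounded centered $g$, pairwise independence bounds its left side by $Ck^{3/2}$. Conditioning on $\alpha$ is essential for any improvement, since $(ES^4)^{1/2}\asymp k^{3/2}$ when $g(x)=\cos2\pi x$.

**Theorem 4.1.** *Let $C_0\ge1$, $\eta>0$ and $k\ge2$. Let $g$ be a real trigonometric polynomial with mean zero and degree at most $k^{C_0}$. Put $S=k^{-1}\sum_{i,u=1}^k\varepsilon_{i+u}$. Then*
$$E\sqrt{E(S^4\mid\alpha)}\le C\big(k^{9/7+\eta}\|g\|_2^2+k^{1/2}\|g\|_4^2\big),$$
*where $C$ depends only on $C_0$ and $\eta$. Under GLH, $9/7$ can be replaced by $1$.*

*Proof.* Write $X\lessapprox Y$ if $X\le C_{C_0,\eta}k^\eta Y$ for every $\eta>0$. Put
$$\|\Phi\|_{1,2}=\int\Big(\int|\Phi(\theta,\alpha)|^2d\theta\Big)^{1/2}d\alpha,\qquad D_k(x)=\sum_{i=1}^ke(ix).$$

*Step 1: reduction to coprime frequencies.* By Cauchy–Schwarz,
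$$S^2\le\frac1k\sum_{i=1}^k\Big(\sum_{u=1}^k\varepsilon_{i+u}\Big)^2=\frac1k\sum_{u=1}^k\Big(\sum_{i=1}^k\varepsilon_{i+u}^2+2\sum_{i=1}^k\sum_{d=1}^{k-u}\varepsilon_{i+u}\varepsilon_{i+u+d}\Big).$$
The norm $\|\cdot\|_{1,2}$ is invariant under $\theta\mapsto\theta+u\alpha$. Pairwise independence gives $\|\sum_{i=1}^k\varepsilon_i^2\|_{1,2}\le k\|g\|_2^2+k^{1/2}\|g\|_4^2$. So it suffices to prove $\|\Phi\|_{1,2}\lessapprox k^{9/7}\|g\|_2^2$ for $1\le H\le k$, where
$$\Phi=\sum_{i=1}^k\sum_{d=1}^H\varepsilon_i\varepsilon_{i+d}=\sum_{s,m}a(m)a(s-m)e(s\theta)D_k(s\alpha)D_H(m\alpha),\qquad a=\hat g .$$

Group the terms by $\lambda=\gcd(m,s)$. The norm is invariant under $(\theta,\alpha)\mapsto(\lambda\theta,\lambda\alpha)$, and $\sum_\lambda\sum_m|a(\lambda m)|^2\lessapprox\|g\|_2^2$. We may therefore keep only coprime pairs and assume that $\|a\|_2=1$.

The terms with $s=0$ then have $m=\pm1$, and their norm is $O(k\log k)$. Negative $s$ give the complex conjugates of positive $s$. For $1\le s\le2k^{C_0}$, put $b_s(m)=a(m)a(s-m)$ if $\gcd(m,s)=1$, and $b_s(m)=0$ otherwise. Then
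$$\|b_s\|_1\le1,\qquad\sum_s\|b_s\|_2^2\le1.\tag{4.1}$$
We must bound $\int(\sum_s|c_s(\alpha)|^2)^{1/2}d\alpha$, where $c_s(\alpha)=D_k(s\alpha)\sum_mb_s(m)D_H(m\alpha)$.

*Step 2: principal characters.* Write $\alpha=l/s+\omega$, with $l$ modulo $s$ and $|\omega|\le1/(2s)$. Each integer in $[1,H]$ has a unique form $(s/q)d$ with $q\mid s$ and $\gcd(d,q)=1$. Expanding $e(dml/q)$ in characters gives
$$c_s(\alpha)=D_k(s\omega)\sum_{q\mid s}\frac1{\varphi(q)}\sum_{\chi\bmod q}\Gamma_\chi(l)\sum_{d\le Hq/s}\sum_m\chi(dm)b_s(m)\,e(dms\omega/q),\tag{4.2}$$
where $\Gamma_\chi(l)=\sum_{\rho\bmod q}\bar\chi(\rho)e(\rho l/q)$.

For principal $\chi$ this is a Ramanujan sum. Thus $|\Gamma_\chi(l)|\le\gcd(q,l)$ and $\sum_{l\bmod s}|\Gamma_\chi(l)|\le s\tau(q)$. The inner double sum in (4.2) has modulus at most $kq/s$, and $\int|D_k(s\omega)|\,d\omega\le C(\log k)/s$. So the principal characters contribute $\lessapprox k/s$ to $\int|c_s|\,d\alpha$. Summing over $s$, their contribution to the mixed norm is $\lessapprox k$.

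*Step 3: the other characters.* Split $d$ and $m$ into $O(\log^2k)$ dyadic ranges $K\le d<2K$ and $M\le\pm m<2M$. Fix one range, and call the corresponding nonprincipal part $c_s'$. It is enough to show that
$$\sum_s\|c_s'\|_2^2\lessapprox k^{18/7}.\tag{4.3}$$
Only pairs with $s/q\le k/K$ occur. With summation over the fixed ranges, put
$$B_s(\chi,t)=\sum_mb_s(m)\chi(m)|m|^{it},\qquad L_s(\chi,t)=\sum_{d\le Hq/s}\chi(d)d^{it}.$$

Apply Cauchy–Schwarz to the sum over $q\mid s$. For fixed $q$, the functions $\Gamma_\chi$ are orthogonal on $\mathbb Z/s\mathbb Z$, with squared norm $s\varphi(q)$. Substitute $\omega'=s\omega/q$, and use $|D_k(q\omega')|\le|\sin\pi kq\omega'|/(2q|\omega'|)$. Lemma 3.6, with $X=KM$ and $y=kq$, yields
$$\|c_s'\|_2^2\lessapprox\sum_{q\mid s}\frac k{\varphi(q)}\sum_{\chi\ne\chi_0}\ \sum_{T\ge T_q}\frac{T_q}{T^2}\int_{-T}^T|B_s(\chi,t)L_s(\chi,t)|^2dt,\qquad T_q=1+\frac{KM}{kq}.$$

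Suppose that $\chi$ is induced by the primitive character $\psi$, of conductor $q_\psi>1$. Möbius inversion gives $|L_s(\chi,t)|\le2\tau(q)L_*(\psi,t)$, where
$$L_*(\psi,t)=\max_{x\le2K}\Big|\sum_{1\le d\le x}\psi(d)d^{it}\Big|.$$
For each power of two $T$, define
$$w(\psi,t)=\frac K{kT}\sum\frac{|B_s(\chi,t)|^2}{\varphi(q)},\qquad\Sigma_T=\sum_\psi\int_{-T}^Tw(\psi,t)L_*(\psi,t)^2dt.$$
The first sum runs over all $(s,q,\chi)$ such that $q\mid s$, $s/q\le k/K$, $T_q\le T$, and $\chi$ modulo $q$ is induced by $\psi$. Since $T_q\le2k^{C_0}$,
$$\sum_s\|c_s'\|_2^2\lessapprox\frac{k^2}K\sum_T\min\{1,k^{C_0}/T\}\,\Sigma_T.\tag{4.4}$$

Uniformly in $T$, the weight satisfies
$$\sum_\psi\int_{-T}^Tw(\psi,t)\,dt\lessapprox1,\qquad w(\psi,t)\lessapprox\frac1{q_\psi T}.\tag{4.5}$$
The first bound follows from Lemma 3.5(a), (4.1) and $M/(qT)\le k/K$. For the second, note that $|B_s|\le1$, that each $q$ occurs with at most $k/K$ values of $s$, and that $q$ runs over multiples of $q_\psi$.

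*Step 4: the large sieve.* By (4.5), $\Sigma_T\lessapprox K^2$. Hence the terms of (4.4) with $T>k^{C_0+1}$ contribute $\lessapprox k^2$. The same bound proves (4.3) when $K\le k^{1/2}$. It remains to prove $\Sigma_T\lessapprox K^{11/7}$ for $K>k^{1/2}$ and $T\le k^{C_0+1}$.

We may restrict to conductors $Q\le q_\psi<2Q$. Write $Q=K^u$ and $T=K^v$, so that $u,v\ge0$ are bounded in terms of $C_0$. The Pólya–Vinogradov inequality $|\sum_{d\le x}\psi(d)|\le Cq_\psi^{1/2}\log q_\psi$ (see [8]) and partial summation give $L_*^2\lessapprox K^{u+2v}$. So we may assume that $u+2v>11/7$.

Put $\nu=[7(u+v)/3]$, which is at least $1$. Then
$$u\le u+v<\frac{3\nu+3}7,\qquad u=2(u+v)-(u+2v)<\frac{6\nu-5}7.$$
The first inequality gives $u\le4\nu/7$ when $\nu\ge3$, and the second gives it when $\nu\le2$.

For a block $I$ of integers in $[1,2K]$, apply Lemma 3.5(b) to the $\nu$-th power of $\sum_{d\in I}\psi(d)d^{it}$. By the divisor bound,
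$$\sum_\psi\int_{-T}^T\Big|\sum_{d\in I}\psi(d)d^{it}\Big|^{2\nu}dt\lessapprox(Q^2T+K^\nu)|I|^\nu .$$
Every initial segment is a union of $O(\log K)$ dyadic blocks, and the sum of $|I|^\nu$ over all dyadic blocks is $\lessapprox K^\nu$. Therefore $\sum_\psi\int_{-T}^TL_*^{2\nu}\,dt\lessapprox(Q^2T+K^\nu)K^\nu$. By Hölder's inequality and (4.5), these conductors contribute to $\Sigma_T$ an amount
$$\lessapprox\Big(\frac{(Q^2T+K^\nu)K^\nu}{QT}\Big)^{1/\nu}\le K^{1+u/\nu}+K^{2-(u+v)/\nu}\le2K^{11/7}.$$
This proves (4.3).

Under GLH, Perron's formula gives $L_*\lessapprox K^{1/2}$ for $T\le k^{C_0+1}$ and every $K\le k$. Then $\Sigma_T\lessapprox K$, and (4.4) is $\lessapprox k^2$. ∎

We now recover, for the estimator, the moment criterion of the independent case. The range of $\gamma$ does not depend on the order $\sigma$ in Definition 3.1. For $\gamma>1/2$ the argument is the usual truncation with Chebyshev's inequality, so the new range is $\gamma\le1/2$.

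**Theorem 4.2.** *In the model (2.1), let the errors be given by (1.1), where $g$ has mean zero and is Hölder in mean. Let $k_n=[n^\gamma]$ with $7/17<\gamma<1$. Then*
$$\|\hat f_n-f\|_\infty\to0\ \text{a.s.}\quad\text{if and only if}\quad E|\varepsilon_1|^{1/\gamma}<\infty .$$
*Under GLH, the same holds for $1/3<\gamma<1$.*

*Proof.* Suppose that (2.3) holds. For large $i$ there is $n\in[2i,4i]$ with $k_{n+1}=k_n+1$. Subtracting the sum over $[i+1,i+k_n]$ from the sum over $[i,i+k_n]$ gives $\varepsilon_i=o(i^\gamma)$ a.s. The Borel–Cantelli lemma for pairwise independent events yields $\sum_iP(|\varepsilon_1|>i^\gamma)<\infty$, which is the moment condition.

Conversely, let $r=1/\gamma$ and $g\in L^r$. Treating the positive and negative parts separately, we may suppose that $g\ge0$ has mean $\mu$. We show that the block averages tend uniformly to $\mu$.

Fix a small $\rho>0$. Let $N$ run over powers of two, and put
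$$k=[\rho N^\gamma],\qquad S_p=\frac1k\sum_{i,u=1}^k\varepsilon_{pk+i+u}.$$
It suffices to prove that
$$\max_{-2\le p\le N/k}|S_p/k-\mu|\to0\quad\text{a.s.}\tag{4.6}$$
Indeed, the weights of the sums $S_p$ form a partition of unity, and each is supported on fewer than $2k$ consecutive integers. For $N/2<n\le N$, every block sum of length $k_n$ then lies between $(k_n-3k)(\mu-o(1))$ and $(k_n+3k)(\mu+o(1))$. Finally we let $\rho\to0$ along a sequence.

Choose $\delta>0$ with $2r(1-\delta)>r+1$, and put $\Lambda=k^{1-\delta}$. Consider the event that two indices in $[-2N,2N]$, at distance at most $2k$, both have $\varepsilon_i>\Lambda$. Its probability is at most $CNk\Lambda^{-2r}$, which is summable over $N$. Also $\max_{|i|\le2N}\varepsilon_i=o(k)$ a.s., by the moment condition. So we may replace $g$ by $\min\{g,\Lambda\}$ in (4.6).

Truncation preserves the bound in Definition 3.1. Hence, for a fixed large $C_0$, the Fejér mean $g_N$ of $\min\{g,\Lambda\}$ of degree $[k^{C_0}]$ approximates it within $CN^{-2}$ in $L^1$. The total error over $|i|\le2N$ has expectation $O(1/N)$, so it tends to zero a.s. Moreover $0\le g_N\le\Lambda$, $\|g_N\|_r\le\|g\|_r$ and $\int g_N\to\mu$.

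Let $S_p'$ be formed from $g_N-\int g_N$, and fix $\zeta>0$. If $r<2$, Chebyshev's inequality gives
$$P\big(\max_p|S_p'|>\zeta k\big)\le CNk^{-2}\Lambda^{2-r}\le Ck^{-\delta(2-r)}.$$
Now let $r\ge2$. Given $\alpha$, the sums $S_p'$ all have the same law. Use Markov's inequality conditionally on $\alpha$, then $\min\{1,x\}\le\sqrt x$, and then Theorem 4.1:
$$P\big(\max_p|S_p'|>\zeta k\big)\le C\Big(\frac N{k^5}\Big)^{1/2}E\sqrt{E(S_0'^4\mid\alpha)}\le C\big(k^{r/2-17/14+\eta}+k^{-\delta(2-r/2)}\big).$$
These bounds are summable over $N$ when $r<17/7$ and $\eta$ is small. Under GLH, $17/14$ becomes $3/2$, which allows $r<3$. This proves (4.6). ∎

With independent heavy-tailed errors, the median of a few neighbors suppresses large values. For Janson's errors we determine exactly how much of this effect survives. No regularity of $g$ is assumed.

**Theorem 4.3.** *Let $k_n=k=2h-1\ge3$ be fixed, and put*
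$$\beta_k=\max\Big\{1-\frac1{\mathrm{SD}(R)}:\ R\subset\{1,\dots,k\},\ |R|=h\Big\}.$$
*Let $F$ be the law of a random variable $\varepsilon$ with $P(|\varepsilon|>x)\asymp x^{-r}\ell(x)$, where $r>0$ and $\ell$ is slowly varying.*

(a) *For every Janson sequence with marginal law $F$,*
$$\limsup_{n\to\infty}\frac{\log^+\|\tilde f_n-f\|_\infty}{\log n}\le\frac{\beta_k}r\quad\text{a.s.}$$

(b) *For some Janson sequence with marginal law $F$, equality holds a.s.*

(c) *As $k\to\infty$, $\beta_k\to1-1/\mathrm{SD}_\infty$. Thus $\beta_k\to0$ if and only if the arithmetic Kakeya conjecture holds.*

For independent errors the exponent is $1/(hr)$, while a union bound over pairs gives $1/(2r)$. Lemma 3.3 shows, unconditionally, that $c/\log\log k\le\beta_k<0.404$ for large $k$.

*Proof.* (a) Let $b>\beta_k/r$ and let $N$ be a power of two. The set $A=\{|g|>N^b\}$ has $|A|\le N^{-\beta_k-c}$ for large $N$. If the median of $k$ consecutive errors exceeds $N^b$ in modulus, then $h$ of the corresponding points lie in $A$. By Lemma 3.8 and stationarity, this happens in $[1,N]$ with probability at most $CN^{-c}$. Since $f$ is bounded, the Borel–Cantelli lemma gives (a).

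(b) Let $R$ attain the maximum, and put $\kappa=\mathrm{SD}(R)>1$. There are finite sets $G_j\subset\mathbb Z^2$ with
$$n_j=|\pi_\infty G_j|\to\infty,\qquad\max_{i\in R}|\pi_iG_j|=n_j^{1/\kappa+o(1)}.$$
To obtain them, take Cartesian powers of nearly extremal sets and encode them in $\mathbb Z^2$ using a large base.

Write $n=n_j$. For independent uniform $\alpha,\xi$, the events $\|\alpha-b\xi\|\le1/(2n)$, $b\in\pi_\infty G_j$, are pairwise independent and have probability $1/n$. By Lemma 3.7, we can fix $\xi$ so that their union covers at least half of the values of $\alpha$. Let
$$A_j=\Big\{x:\ \|x-l\xi\|\le k/n\ \text{ for some }l\in\bigcup_{i\in R}\pi_iG_j\Big\}.$$
Then $|A_j|\le\delta_j$, where $\delta_j=n_j^{-\beta_k+o(1)}$. If $(a,b)\in G_j$ and $\|\alpha-b\xi\|\le1/(2n)$, the arc $I_\alpha$ of length $1/n$ centered at $a\xi$ satisfies $I_\alpha+i\alpha\subset A_j$ for all $i\in R$.

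Outside a set of $\alpha$ of measure at most $1/4$, we have $\|m\alpha\|>1/n$ for $1\le m\le n/8$. For such $\alpha$, any $[n/8]$ consecutive arcs $I_\alpha-m\alpha$ are disjoint. Therefore, for large $j$, the event
$$\mathcal E_j=\{\exists\,m\in[n/4,n/2]:\ \theta+(m+i)\alpha\in A_j\text{ for all }i\in R\}$$
has probability at least $1/36$.

Choose $x_j=n_j^{\beta_k/r+o(1)}$ with $P(|\varepsilon|>x_j)\ge4\delta_j$. After passing to a subsequence and changing signs if necessary, we may assume that $P(\varepsilon>x_j)\ge2\delta_j$ and $\delta_{j+1}\le\delta_j/2$.

Next replace $A_j$ by its preimage under multiplication by an integer $\lambda_j$. This preserves $|A_j|$ and replaces $\mathcal E_j$ by its preimage in $\mathbb T^2$. As $\lambda_j\to\infty$, that event becomes asymptotically independent of any fixed event. Choosing the $\lambda_j$ successively, we arrange that $P(\mathcal E_j\mid\mathcal E_1,\dots,\mathcal E_{j-1})\ge1/72$ a.s., where we condition on the algebra generated by the earlier events. Then infinitely many $\mathcal E_j$ occur a.s.

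The sets $A_j^*=\bigcup_{i\ge j}A_i$ decrease, and $|A_j^*|\le2\delta_j$. Take a measure preserving map $V:\mathbb T\to(0,1)$ with $V<|A_j^*|$ a.e. on $A_j^*$ for every $j$, and put $g=F^{-1}(1-V)$. Then $g$ has law $F$, and $g>x_j$ a.e. on $A_j$. On $\mathcal E_j$ we get $\|\tilde f_{n_j}-f\|_\infty\ge x_j-2\|f\|_\infty$, which proves (b).

(c) Clearly $\beta_k\ge1-1/\mathrm{SD}_\infty$. Fix $h'$. By Lemma 3.4, for large $k$ every $R$ in the maximum contains an $h'$-term progression, so $\mathrm{SD}(R)\le\mathrm{SD}(\{1,\dots,h'\})$. The right side decreases to $\mathrm{SD}_\infty$ as $h'\to\infty$. ∎

The last theorem places the full range of $\gamma$ for the linear estimator between two forms of the Kakeya conjecture.

**Theorem 4.4.** *Consider the following statements.*

(i) *The arithmetic Kakeya conjecture holds.*

(ii) *For every $0<\gamma<1$ and every bounded $g$ that has mean zero and is Hölder in mean, the estimator with $k_n=[n^\gamma]$ satisfies $\|\hat f_n-f\|_\infty\to0$ a.s.*

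(iii) *For every $d$, each compact subset of $\mathbb R^d$ that contains a unit segment in every direction has Minkowski dimension $d$.*

*Then* (i) *implies* (ii), *and* (ii) *implies* (iii).

*Proof.* Assume (i). Let $N/2<n\le N$ with $N$ a power of two, and let $g_N$ be the Fejér mean of $g$ of degree $D=[N^{\gamma/4}]$. For almost every $\alpha$ we have $\|m\alpha\|\ge c(\alpha)m^{-2}$ for all $m\ge1$. So every block sum of $g_N(\theta+i\alpha)$ is $O(D^3)=o(k_n)$.

Fix $\eta>0$. The set $A=\{|g-g_N|>\eta\}$ has measure at most $CN^{-b}$, where $b=\sigma\gamma/4$. By (i), choose $h$ so that $\kappa=\mathrm{SD}(\{1,\dots,h\})$ satisfies $\kappa-1<b\kappa$.

Suppose that a block of length $k_n$ has more than $\eta k_n$ indices with $\theta+i\alpha\in A$. Apply Lemma 3.4 to sub-blocks of a fixed large length $H$. These indices then contain an $h$-term progression with difference at most $H$. By Lemma 3.8, the probability of such a progression in $[1,N]$ is at most $C(N^{-b}+N^{\kappa-1-b\kappa})$, which is summable. Thus the upper limit in (2.3) is a.s. at most $\eta(1+2\|g\|_\infty)$, and (ii) follows.

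Now suppose that (iii) fails for a set $\mathcal K\subset\mathbb R^d$. We pass from segments to progressions in the usual way; compare [3, 7]. There are $b\in(0,1)$ and arbitrarily large $\rho$ such that the set $B'$ of integer points within distance $\sqrt d$ of $\rho\mathcal K$ has size at most $\rho^{d-b}$. Put
$$\eta=\frac b{2d+2},\qquad K=[\rho^\eta],\qquad L=\Big[\frac\rho{K\sqrt d}\Big],\qquad Q=L^d .$$
For each $v\in\{0,\dots,L-1\}^d$, the set $B'$ contains a progression $\{z+iv:1\le i\le K\}$. Its image $B$ under $x\mapsto\sum_jx_jL^{j-1}\bmod Q$ therefore contains a $K$-term progression with every difference.

The set $A$ of Lemma 3.9 is a union of at most $\rho^d$ arcs, and $|A|\le2K|B|/Q\le C\rho^{-b/2}$. For a small fixed $\sigma>0$,
$$\|1_A(\cdot+\delta)-1_A\|_1\le C\min\{\rho^{-b/2},\rho^d|\delta|\}\le C\rho^{-b/4}|\delta|^\sigma .$$
Take values $\rho_j$ that increase fast enough, and let $A^*=\bigcup A_j$. Then $|A^*|<1/2$, and $g=1_{A^*}-|A^*|$ is bounded, centered and Hölder in mean. Lemma 3.9 applies with $\gamma=\eta/(5d)$ and $c_0=1/2$, so (ii) fails. ∎

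## 5. Examples

**Example 5.1 (pairwise independence stops at $1/2$).** For $j\ge1$, divide the integers of $[4^j,4^{j+1})$ into $3\cdot2^{j-1}$ blocks of length $2^{j+1}$. Index each block by $u\in\mathbb F_2^{j+1}$, and let the error at $u$ be $(-1)^{\omega_0+\langle\omega,u\rangle}$. Here $(\omega_0,\omega)$ is uniform and is chosen independently for different blocks. Let the first three errors be further independent signs.

These errors are symmetric, bounded and pairwise independent. A block consists entirely of $+1$ with probability $2^{-j-2}$, so almost surely infinitely many blocks do. Taking $n=4^{j+1}$, we see that (2.3) fails for $k_n=[n^\gamma]$ whenever $\gamma\le1/2$.

**Example 5.2 (failure for almost polynomial $k_n$).** We use the quadratic construction of Green and Ruzsa [7]. Let $Q_j$ be the product of the first $j$ odd primes, and put
$$K_j=[(3/2)^{j/3}],\qquad B_j=\{b^2+ib:\ b\in\mathbb Z/Q_j\mathbb Z,\ 1\le i\le K_j\}.$$
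For fixed $i$, the polynomial $b^2+ib$ takes $(p+1)/2\le2p/3$ values modulo an odd prime $p$. The sets of Lemma 3.9 therefore satisfy $|A_j|\le2K_j^2(2/3)^j\le2(2/3)^{j/3}$. Since $\log Q_j\asymp j\log j$, that lemma applies to $k_n=[n^{c/\log\log n}]$, for large $n$ and a small absolute constant $c$.

Let $F$ be any nondegenerate law with mean zero. For small $c_0>0$ and large $j_0$, there is a measurable $g$ with law $F$ and with $g\ge c_0$ on $\bigcup_{j\ge j_0}A_j$. For this Janson sequence, almost surely $\hat f_n(x)$ fails to converge to $f(x)$ at every $x\in(0,1)$. This happens even for errors with values $\pm1$. We claim no smoothness for this $g$, and we do not know whether Theorem 4.2 extends to all integrable $g$.

**Example 5.3 (the example in [13]).** There $g$ is a multiple of the quantile function of a symmetric law with $P(|\varepsilon|>x)=1/(x^{3/2}\log^+x+1)$. It is monotone and belongs to $L^p$ for $1<p<3/2$, so it is Hölder in mean. Also $E|\varepsilon|^{3/2}=\infty$. By Theorem 4.2, the estimator with $k_n=[n^\gamma]$ is uniformly strongly consistent for $2/3<\gamma<1$. It is not so for the choice $\gamma=2/3$ made in [13], although it converges in probability at each point.

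## References

[1] Alon N. and Peres Y., 1992, Uniform dilations, Geom. Funct. Anal., 2, 1-28.

[2] Bellow A., Jones R. and Rosenblatt J., 1990, Convergence for moving averages, Ergodic Theory Dynam. Systems, 10, 43-62.

[3] Bourgain J., 1991, Remarks on Montgomery's conjectures on Dirichlet sums, Lecture Notes in Math., 1469, Springer, 153-165.

[4] Chow Y.S., 1973, Delayed sums and Borel summability of independent, identically distributed random variables, Bull. Inst. Math. Acad. Sinica, 1, 207-220.

[5] Erdős P. and Rényi A., 1970, On a new law of large numbers, J. Analyse Math., 23, 103-111.

[6] Gallagher P.X., 1970, A large sieve density estimate near σ = 1, Invent. Math., 11, 329-339.

[7] Green B. and Ruzsa I.Z., 2019, On the arithmetic Kakeya conjecture of Katz and Tao, Period. Math. Hungar., 78, 135-151.

[8] Iwaniec H. and Kowalski E., 2004, Analytic Number Theory, American Mathematical Society.

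[9] Janson S., 1988, Some pairwise independent sequences for which the central limit theorem fails, Stochastics, 23, 439-448.

[10] Katz N.H. and Tao T., 2002, New bounds for Kakeya problems, J. Anal. Math., 87, 231-263.

[11] Saffari B. and Vaughan R.C., 1977, On the fractional parts of x/n and related sequences II, Ann. Inst. Fourier, 27(2), 1-30.

[12] Szemerédi E., 1975, On sets of integers containing no k elements in arithmetic progression, Acta Arith., 27, 199-245.

[13] Tran Dong Xuan, Nguyen Tran Quyen, Nguyen Thi Thu An and Le Van Dung, 2021, Convergence in probability for the estimator of nonparametric regression model based on pairwise independent errors with heavy tails, DTU Journal of Science and Technology, 02(45), 51-57.
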